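\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\alg}{\cA_{\mathsf{playSFW}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dual}[1]{\|#1\|_*}
\newcommand{\mypar}[1]{\medskip\noindent{\it #1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Non-Euclidean Private Stochastic Convex Optimization:\\
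A Short Proof of the Linear-Time Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic convex optimization (DP-SCO) asks for an
approximate minimizer of an expected convex loss, computed privately from $n$
independent samples. For smooth losses in the $\ell_p$-setup with $1<p\le2$,
Bassily, Guzm\'an and Nandi proved that a single-pass, projection-free algorithm
attains nearly optimal excess risk with high probability. Their proof, like
that of Han et al., depends on a binary tree and on a generalized Gaussian
mechanism.

We give a proof that uses neither. Each gradient estimate receives independent,
ordinary Gaussian noise. The Frank--Wolfe oracle is applied to the sum of the
noisy estimates so far, plus a fresh simulation of the noise still to come. The
effect of the noise then telescopes. The resulting bound has no logarithmic
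factors in $n$, and it extends to every normed space with a regular dual.
\end{abstract}

\section{Introduction}

In stochastic convex optimization, one minimizes the expectation of a convex
loss over a set $\cX\subseteq\R^d$, having seen only $n$ samples from the
underlying distribution. The price of differential privacy for this task is
known in the Euclidean setting \cite{BFTT}, where for smooth losses the optimal
rate is attainable in linear time \cite{FKT}.

For the $\ell_p$-setup with $1<p<2$, Asi et al.~\cite{AFKT} obtained a nearly
optimal rate in super-linear time. The main theorem of Bassily, Guzm\'an and
Nandi \cite[Theorems 5.1 and 5.2]{BGN} says that linear time is enough for
smooth losses. Suppose that the loss is $L_0$-Lipschitz and $L_1$-smooth and
that $\cX$ has diameter $M$, and put $\kappa=\min\{1/(p-1),2e\log d\}$. They give a
single-pass, projection-free, $(\varepsilon,\delta)$-DP algorithm whose excess
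risk is, with probability at least $1-\beta$,
\begin{equation}\label{eq:old}
O\bigg((L_0M+L_1M^2)\Big(\sqrt\kappa+\sqrt{\log\tfrac n\beta}\Big)
\bigg(\frac{\log^2 n}{\sqrt n}
+\frac{\log^3(n)\sqrt{\kappa d\log(1/\delta)}}{\varepsilon n}\bigg)\bigg).
\end{equation}
Their construction runs in phases, each of which traverses a binary tree of
mini-batches. The simplest earlier proof that we know of is due to Han et
al.~\cite{Han}. It uses one running gradient estimator, privatized by tree
aggregation. Both proofs need the generalized Gaussian distribution, with its
own privacy analysis, tail bounds and sampler. Table~\ref{tab} shows how the
present proof differs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Setup & Excess risk & Binary tree & Noise\\ \hline
\cite{BGN} & $1<p\le2$ &
$\tilde O\big(\sqrt{\frac\kappa n}+\frac{\kappa\sqrt d}{\varepsilon n}\big)$
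& yes & generalized Gaussian\\ \hline
\cite{Han} & $1<p\le2$ &
$\tilde O\big(\sqrt{\frac\kappa n}+\frac{\sqrt{\kappa d}}{\varepsilon n}\big)$
& yes & generalized Gaussian\\ \hline
\cite{RL} $(\ast)$ & $p=2$ &
$O\big(\frac1{\sqrt n}+\frac{\sqrt d}{\varepsilon n}\big)$
& no & Gaussian\\ \hline
This work & $1<p\le2$ &
$O\big(\sqrt{\frac\kappa n}+\frac{\sqrt{\kappa d}}{\varepsilon n}\big)$
& no & Gaussian\\ \hline
\end{tabular}
\caption{\small Single-pass DP-SCO for smooth losses. The parameters
$L_0,L_1,M,\beta,\delta$ are suppressed, and $\tilde O$ also suppresses powers of
$\log n$. $(\ast)$: Uses projections, and the bound is in expectation. The other
algorithms are projection-free and have high-probability bounds.}
\label{tab}
\end{table}

\subsection{Overview of Results}

We analyze a single loop with four updates (Algorithm~\ref{alg}). It is
single-pass, projection-free and $(\varepsilon,\delta)$-DP, and with probability
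at least $1-\beta$ its excess risk is at most
\begin{equation}\label{eq:new}
6\,(L_0M+2L_1M^2)\Big(\sqrt\kappa+\sqrt{2\log\tfrac2\beta}\Big)
\bigg(\frac1{\sqrt n}
+\frac{\sqrt{d\,(\varepsilon+\log(1/\delta))}}{\varepsilon n}\bigg).
\end{equation}
This implies \eqref{eq:old}, with every $\log n$ removed and with a factor
$\sqrt\kappa$ saved in the privacy term.\footnote{The bound \eqref{eq:new} holds
for all $\varepsilon>0$. The comparison is for $\varepsilon\le\log(1/\delta)$,
which is implicit in \cite{BGN}. Indeed, the R\'enyi parameter in their
Corollary~3.3 equals
$\frac{\alpha^2}{\alpha-1}\cdot\frac{\varepsilon^2}{4\log(1/\delta)}
\ge\varepsilon^2/\log(1/\delta)$, and their conversion to
$(\varepsilon,\delta)$-DP needs it to be at most $\varepsilon$.}

\mypar{Removing the tree:}
The usual analysis of a Frank--Wolfe step pays for the full norm of the noise in
its gradient estimate, even if that noise is centered. Each private estimate
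must therefore be accurate by itself, and the trees in \cite{BGN,Han} serve this
purpose. We let the individual estimates be very noisy and pass their
\emph{sum} to the linear optimization oracle. At time $t$ this sum contains $t$
noise vectors. We add a fresh Gaussian that stands in for the remaining $n-t$,
and discard it after the step. Conditionally on the past, consecutive queries
then carry the same noise in distribution, and the regret telescopes in
expectation (Lemma~\ref{lem:regret}). What remains is the expected norm of one
Gaussian vector.

\mypar{Tools:}
The generalized Gaussian mechanism is replaced by H\"older's inequality and a
Gaussian moment bound. Beyond the smoothness of $\ell_q$ norms, the proof of
\eqref{eq:new} relies only on the composition of Gaussian mechanisms and on
textbook scalar concentration. In particular, we do not import a concentration
theorem for vector-valued martingales.

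\mypar{Other Related Work:}
Our gradient estimator is the recursive momentum estimator of \cite{CO,ZSMHK},
written as a sum as in \cite{Han,ZTC}. The works \cite{ZTC,CGT} also privatize
it with a tree. The closest precursor of our algorithm is that of Reshef and
Levy \cite{RL}, who showed that independent noise suffices for Euclidean
projected gradient steps. The bound \eqref{eq:incr} and the privacy argument
below follow theirs. Ordinary Gaussian noise was used for $\ell_p$-setups in
\cite{AFKT}, and Gaussian noise shaped by an enclosing ellipsoid appears in
\cite{NTZ}.

Applying the Frank--Wolfe oracle to accumulated gradients goes back at least to
Lan \cite{Lan}; see \cite{AW,Cut} for the passage from regret to excess risk.
Simulating future rounds is the \emph{random playout} technique, which Rakhlin,
Shamir and Sridharan \cite{RSS} connected with following the perturbed leader
\cite{KV}. Our potential is a smoothed support function, as in \cite{ALST}.
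Agarwal and Singh \cite{AS} pad the noise of a tree mechanism so that it can be
analyzed as a perturbation of the leader. Our contribution is to play out the
\emph{independent privacy noise}, which makes the privacy argument of \cite{RL}
compatible with a linear optimization oracle and with non-Euclidean norms.

\mypar{Comparison to \cite{BGN}:}
We reprove the linear-time guarantee with a different algorithm, including its
extension to spaces with a regular dual (Section~\ref{sec:general}). Both
algorithms evaluate $O(n)$ gradients. Ours calls the linear oracle once per
sample, as in \cite{Han}, whereas mini-batching reduces the number of calls in
\cite{BGN} to about $\sqrt n$. The lower bound \cite[Theorem 5.4]{BGN} and the
results for $p=1$ and $p>2$ are separate statements, which we do not revisit.

\section{Preliminaries}

\paragraph{Normed Spaces and Regularity.}
Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\dual{\cdot}$. Following
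\cite{JN}, we call $\dual{\cdot}$ \emph{$\kappa$-regular} if there are
$\kappa_+\in[1,\kappa]$ and a differentiable squared norm $Q$ such that, for all
$y,u$,
\[
\dual{y}^2\le Q(y)\le\tfrac{\kappa}{\kappa_+}\dual{y}^2,\qquad
Q(y+u)\le Q(y)+\ip{\nabla Q(y)}{u}+\kappa_+Q(u).
\]
Taking expectations shows that, for fixed $y$ and any centered random vector $D$,
\begin{equation}\label{eq:reg}
\E\,Q(y+D)\le Q(y)+\kappa\,\E\dual{D}^2 .
\end{equation}
In the \emph{$\ell_p$-setup}, $1<p\le2$, we have $\|\cdot\|=\|\cdot\|_p$ and
$\dual{\cdot}=\|\cdot\|_q$, where $q=p/(p-1)\ge2$. For $d\ge2$, this dual norm
is regular with $\kappa=\min\{q-1,2e\log d\}$: take $Q=\|\cdot\|_r^2$ and
$\kappa_+=r-1$, where $r=\min\{q,1+2\log d\}$ \cite[Section 4.1.1]{JN}. For
$d=1$ we set $\kappa=1$. All logarithms are natural.

\paragraph{Scalar Concentration.}
A real random variable $X$ is \emph{$s$-sub-Gaussian} if
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. This
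holds if $X$ lies in an interval of length $2s$, or if $X$ is an $s$-Lipschitz
function (for $\|\cdot\|_2$) of a standard Gaussian vector
\cite[Lemma 2.2 and Theorem 5.5]{BLM}. By H\"older's inequality, the sum of an
$s$-sub-Gaussian and an $s'$-sub-Gaussian variable is $(s+s')$-sub-Gaussian,
even if they are dependent.

\begin{fact}[Maximal Azuma--Hoeffding inequality]\label{fact:azuma}
Let $X_1,\dots,X_n$ be adapted to a filtration. Suppose that, conditionally on
the past, each $X_t$ is $s$-sub-Gaussian with mean at most $m$, where $m\ge0$.
Then, for $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,
\[
\max_{k\le n}\,(X_1+\dots+X_k)\le nm+s\tau\sqrt n .
\]
\end{fact}

\begin{definition}[Differential Privacy \cite{DR}]
An algorithm $\cA$ on $\cZ^n$ is $(\varepsilon,\delta)$-DP if
$\Pr[\cA(S)\in O]\le e^\varepsilon\Pr[\cA(S')\in O]+\delta$ whenever $O$ is
measurable and $S,S'$ are neighbors, that is, differ in a single entry.
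\end{definition}

\begin{fact}[Composition of Gaussian mechanisms \cite{BS}]\label{fact:comp}
For $t=1,\dots,n$, let $r_t$ be drawn from
$\cN(\mu_t(r_1,\dots,r_{t-1};S),\sigma^2I)$. Suppose that, for every fixed
$r_1,\dots,r_{t-1}$, replacing $S$ by a neighbor changes $\mu_t$ by at most
$\Delta$ in $\|\cdot\|_2$. Put $\rho=n\Delta^2/(2\sigma^2)$. Then
$(r_1,\dots,r_n)$ is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\delta\big)$-DP for
every $\delta\in(0,1)$.
\end{fact}

\paragraph{Differentially Private Stochastic Convex Optimization.}
Our assumptions are those of \cite{BGN}. The set $\cX\subseteq\R^d$ is closed
and convex, with $\|\cdot\|$-diameter $M$. For each $z\in\cZ$, the loss
$f(\cdot,z)$ is convex on $\cX$, and for all $x,x'\in\cX$,
\[
\dual{\nabla f(x,z)}\le L_0,\qquad
\dual{\nabla f(x,z)-\nabla f(x',z)}\le L_1\|x-x'\| .
\]
Given a distribution $\cD$ on $\cZ$, let $F(x)=\E_{z\sim\cD}f(x,z)$, and let
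$x^*$ minimize $F$ over $\cX$. The \emph{excess risk} of $\cA$ is the random
variable $\cE[\cA]=F(\cA(S))-F(x^*)$, where $S=(z_1,\dots,z_n)\sim\cD^n$.
Throughout, we write
\[
L:=L_0+2L_1M .
\]

\section{Gaussian Noise in the Dual Norm}\label{sec:noise}

Our noise is a multiple of $A\gamma$, where $\gamma\sim\cN(0,I)$ and $A$ is a
fixed matrix. In the $\ell_p$-setup, $A$ is just a rescaling.

\begin{proposition}\label{prop:noise}
In the $\ell_p$-setup with $1<p\le2$, the matrix $A=d^{1/2-1/q}I$ satisfies
\begin{equation}\label{eq:noise}
\|u\|_2\le\dual{Au}\le\sqrt d\,\|u\|_2\quad(\forall u\in\R^d),
\qquad \E\dual{A\gamma}\le\sqrt{\kappa d}.
\end{equation}
\end{proposition}

\begin{proof}
The first part follows from $\|u\|_q\le\|u\|_2\le d^{1/2-1/q}\|u\|_q$. For the
second, $d^{-1/q}\,\E\|\gamma\|_q$ is at most
$(\E|\gamma_1|^q)^{1/q}\le\sqrt{q-1}$. It is also at most $\E\|\gamma\|_\infty$,
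which is bounded by $\sqrt{2\log(2d)}\le\sqrt{2e\log d}$ if $d\ge2$, and by $1$
if $d=1$.
\end{proof}

\section{High Probability Error of the Recursive Gradient Estimator}

Consider any Frank--Wolfe trajectory: $x_0=x_1\in\cX$ and
$x_{t+1}=x_t+\frac2{t+1}(v_t-x_t)$, with $v_t\in\cX$. We estimate
$t\nabla F(x_t)$ by
\begin{equation}\label{eq:est}
g_t=\sum_{s=1}^t h_s(z_s),\qquad\text{where}\quad
h_s(z)=s\nabla f(x_s,z)-(s-1)\nabla f(x_{s-1},z).
\end{equation}
Since $\|x_s-x_{s-1}\|\le2M/s$, every $z\in\cZ$ satisfies
\begin{equation}\label{eq:incr}
\dual{h_s(z)}\le L_0+(s-1)L_1\|x_s-x_{s-1}\|\le L .
\end{equation}
The next lemma is an instance of the martingale inequalities of Pinelis
\cite{Pin} and of Juditsky and Nemirovski \cite{JN}. We prove it directly, by
smoothing the norm with an infimal convolution.

\begin{lemma}\label{lem:est}
Let $\dual{\cdot}$ be $\kappa$-regular and $S\sim\cD^n$. Suppose that each $v_t$
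depends only on $z_1,\dots,z_t$ and on random coins independent of $S$. Then,
for $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,
\[
\max_{t\le n}\dual{g_t-t\nabla F(x_t)}\le L\sqrt n\,(2\sqrt\kappa+\tau).
\]
\end{lemma}

\begin{proof}
Fix the coins. The error $e_t=g_t-t\nabla F(x_t)$ starts at $e_0=0$ and has
increments $D_t=h_t(z_t)-\E_{z\sim\cD}h_t(z)$. Given $z_1,\dots,z_{t-1}$, the
function $h_t$ is fixed, so $D_t$ is centered, and $\dual{D_t}\le2L$. Put
$c=2L\sqrt{\kappa n}$ and
\[
\phi(y)=\min_u\big\{\dual{y-u}+Q(u)/(2c)\big\}.
\]
Then $\phi$ is $1$-Lipschitz for $\dual{\cdot}$ and $\phi(0)=0$. Also
$\dual{y}\le\phi(y)+c/2$, because
$Q(u)/(2c)\ge\dual{u}^2/(2c)\ge\dual{u}-c/2$.

Condition on $z_1,\dots,z_{t-1}$, and let $u$ attain the minimum for $e_{t-1}$.
Using $u+D_t$ as a candidate for $e_t$, we see from \eqref{eq:reg} that
$\phi(e_t)-\phi(e_{t-1})$ has mean at most $2\kappa L^2/c$. By \eqref{eq:incr},
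it stays in an interval of length $2L$ as $z_t$ varies. Thus, with the stated
probability, Fact~\ref{fact:azuma} gives for all $t\le n$
\[
\dual{e_t}\le c/2+2n\kappa L^2/c+L\tau\sqrt n=L\sqrt n\,(2\sqrt\kappa+\tau).
\qedhere
\]
\end{proof}

\section{Differentially Private SCO: $\ell_p$-setup for $1<p\le2$}

\subsection{Stochastic Frank--Wolfe with Random Playout}

Algorithm~\ref{alg} keeps the estimator $g_t$ of \eqref{eq:est} and the sum
$y_t$ of its noisy values. The vectors $\xi_t$ provide privacy. The vector
$\sqrt{n-t}\,\zeta_t$ simulates $\xi_{t+1}+\dots+\xi_n$, and it is not added to
the stored sum. An iteration costs two gradients, $2d$ scalar Gaussians, one
linear minimization and $O(d)$ arithmetic operations, so the running time is
linear in $n$. Ties are broken by a fixed measurable rule.

\begin{algorithm}[ht]
\caption{$\alg$: Private Stochastic Frank--Wolfe with Random Playout}\label{alg}
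\begin{algorithmic}[1]
\REQUIRE Dataset $S=(z_1,\dots,z_n)$, parameters $\varepsilon>0$ and
$\delta\in(0,1)$, set $\cX$, matrix $A$ satisfying \eqref{eq:noise}
\STATE Choose $x_0=x_1\in\cX$. Set $g_0=y_0=0$ and
$\sigma^2=8nL^2(\varepsilon+\log(1/\delta))/\varepsilon^2$.
\FOR{$t=1$ to $n$}
\STATE Draw fresh independent copies $\xi_t,\zeta_t$ of $\xi:=\sigma A\gamma$,
where $\gamma\sim\cN(0,I)$.
\STATE $g_t=g_{t-1}+t\nabla f(x_t,z_t)-(t-1)\nabla f(x_{t-1},z_t)$
\STATE $y_t=y_{t-1}+g_t+\xi_t$
\STATE $v_t=\argmin_{v\in\cX}\ip{y_t+\sqrt{n-t}\,\zeta_t}{v}$
\STATE $x_{t+1}=x_t+\frac2{t+1}(v_t-x_t)$
\ENDFOR
\STATE Output $x_{n+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy Guarantee of $\alg$]\label{thm:priv}
Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
Fix $\zeta_1,\dots,\zeta_n$, which are independent of the data. The output is
then a function of the vectors $r_t=A^{-1}(g_t+\xi_t)$, and
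$A^{-1}\xi_t\sim\cN(0,\sigma^2I)$. Fixing $r_1,\dots,r_{t-1}$ fixes
$x_0,\dots,x_t$, and hence the functions $h_1,\dots,h_t$. Replacing one sample
therefore changes at most one term of $g_t=\sum_{s\le t}h_s(z_s)$. By
\eqref{eq:incr} and \eqref{eq:noise}, this moves $A^{-1}g_t$ by at most $2L$ in
$\|\cdot\|_2$.

Write $\ell=\log(1/\delta)$. Fact~\ref{fact:comp} applies with
$\sqrt\rho=\varepsilon/(2\sqrt{\varepsilon+\ell})
\le\sqrt{\varepsilon+\ell}-\sqrt\ell$, so that
$\rho+2\sqrt{\rho\ell}=(\sqrt\rho+\sqrt\ell)^2-\ell\le\varepsilon$.
\end{proof}

\begin{theorem}[Accuracy Guarantee of $\alg$]\label{thm:acc}
Consider the $\ell_p$-setup with $1<p\le2$. For every distribution $\cD$ and
every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\cE[\alg]\le6LM\Big(\sqrt\kappa+\sqrt{2\log(2/\beta)}\Big)
\bigg(\frac1{\sqrt n}
+\frac{\sqrt{d\,(\varepsilon+\log(1/\delta))}}{\varepsilon n}\bigg).
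\]
\end{theorem}

The main step is to bound the regret of the points $v_t$ against the noiseless
estimates $g_t$.

\begin{lemma}\label{lem:regret}
For every fixed dataset and $\tau>0$, with probability at least
$1-e^{-\tau^2/2}$,
\[
\sum_{t=1}^n\ip{g_t}{v_t-x^*}
\le\sigma M\sqrt{nd}\,(\sqrt\kappa+\tau)+\tfrac12\tau LMn^{3/2}.
\]
\end{lemma}

\begin{proof}
Define
\[
H(y)=\max_{v\in\cX}\ip{y}{x^*-v},\qquad
\Phi_t(y)=\E\,H(y+\sqrt{n-t}\,\xi)\quad(0\le t\le n).
\]
These functions are nonnegative and $M$-Lipschitz for $\dual{\cdot}$. Since
$H(0)=0$, \eqref{eq:noise} gives $\Phi_0(0)\le\sigma M\sqrt{n\kappa d}$.

Let $w_t=y_t+\sqrt{n-t}\,\zeta_t$ be the query at time $t$. The point $v_t$
attains the maximum in $H(w_t)$ and is a candidate in $H(w_t-g_t)$. Hence
\begin{equation}\label{eq:leader}
\ip{g_t}{v_t-x^*}\le H(w_t-g_t)-H(w_t).
\end{equation}
Condition on the noise of the first $t-1$ iterations, which determines $y_{t-1}$
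and $g_t$. We have
\[
w_t-g_t=y_{t-1}+\xi_t+\sqrt{n-t}\,\zeta_t,
\]
and this has the law of $y_{t-1}+\sqrt{n-t+1}\,\xi$. So $H(w_t-g_t)$ has mean
$\Phi_{t-1}(y_{t-1})$. Averaging over $\zeta_t$ shows that $H(w_t)$ has the same
mean as $\Phi_t(y_t)$. By \eqref{eq:leader}, the variable
\[
X_t:=\ip{g_t}{v_t-x^*}+\Phi_t(y_t)-\Phi_{t-1}(y_{t-1})
\]
therefore has conditional mean at most $0$.

Under the same conditioning, the first term of $X_t$ lies in an interval of
length $\dual{g_t}M\le nLM$. The second is, by \eqref{eq:noise}, a
$\sigma M\sqrt d$-Lipschitz function of the standard Gaussian vector
$(\sigma A)^{-1}\xi_t$. The third is constant. Thus $X_t$ is conditionally
$s$-sub-Gaussian with $s=\frac12nLM+\sigma M\sqrt d$. Telescoping, and using
$\Phi_n\ge0$ and Fact~\ref{fact:azuma}, we get with the stated probability
\[
\sum_{t=1}^n\ip{g_t}{v_t-x^*}\le\Phi_0(0)+\sum_{t=1}^nX_t
\le\sigma M\sqrt{n\kappa d}+s\tau\sqrt n .\qedhere
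\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Put $\Gamma_t=F(x_t)-F(x^*)$ and $\eta_t=2/(t+1)$. Smoothness of $F$, followed by
convexity, gives
\begin{align*}
\Gamma_{t+1}&\le\Gamma_t+\eta_t\ip{\nabla F(x_t)}{v_t-x_t}+\tfrac12\eta_t^2L_1M^2\\
&\le(1-\eta_t)\Gamma_t+\eta_t\ip{\nabla F(x_t)}{v_t-x^*}+\tfrac12\eta_t^2L_1M^2 .
\end{align*}
After multiplication by $t(t+1)/2$, this yields
\[
\tfrac{t(t+1)}2\,\Gamma_{t+1}-\tfrac{(t-1)t}2\,\Gamma_t
\le\ip{g_t}{v_t-x^*}+M\dual{g_t-t\nabla F(x_t)}+L_1M^2 .
\]
Sum over $t$, and apply Lemmas~\ref{lem:est} and~\ref{lem:regret} with
$\tau=\sqrt{2\log(2/\beta)}$. With probability at least $1-\beta$,
\begin{align*}
\tfrac{n(n+1)}2\,\Gamma_{n+1}
&\le\sigma M\sqrt{nd}\,(\sqrt\kappa+\tau)
+LMn^{3/2}\big(2\sqrt\kappa+\tfrac32\tau\big)+nL_1M^2\\
&\le LM(\sqrt\kappa+\tau)
\Big(\frac{n\sqrt{8d\,(\varepsilon+\log(1/\delta))}}{\varepsilon}
+\frac52\,n^{3/2}\Big),
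\end{align*}
where we substituted $\sigma$ and used $L_1M\le L/2$ and $\kappa\ge1$. Dividing
by $n^2/2$ finishes the proof, since $2\sqrt8<6$.
\end{proof}

\subsection{Extension to Spaces with a Regular Dual}\label{sec:general}

Apart from regularity, the only property of $\ell_p$ used above was
\eqref{eq:noise}. That property follows from regularity too.

\begin{corollary}
For every norm on $\R^d$ with a $\kappa$-regular dual, some matrix $A$,
depending only on the norm, satisfies \eqref{eq:noise}. With this matrix, the
conclusions of Theorems~\ref{thm:priv} and~\ref{thm:acc} hold unchanged.
\end{corollary}

\begin{proof}
Let $A$ map the Euclidean unit ball onto the ellipsoid of least volume that
contains the unit ball of $\dual{\cdot}$. Then $\|u\|_2\le\dual{Au}$. John's
theorem \cite{John} provides finitely many weights $c_i>0$ and vectors $u_i$
with $\|u_i\|_2=\dual{Au_i}=1$ and $\sum_ic_iu_iu_i^\top=I$. Taking traces gives
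$\sum_ic_i=d$. By Cauchy--Schwarz,
\[
\dual{Au}\le\sum_ic_i|\ip{u_i}{u}|\le\sqrt d\,\|u\|_2 .
\]
Finally, $A\gamma$ has the law of $\sum_i\sqrt{c_i}\,\theta_iAu_i$, with
independent $\theta_i\sim\cN(0,1)$. Applying \eqref{eq:reg} to one summand at a
time gives $\E\dual{A\gamma}^2\le\E\,Q(A\gamma)\le\kappa\sum_ic_i=\kappa d$.
\end{proof}

Given $A$, an iteration needs two more matrix--vector products, and the running
time remains linear in $n$.

\end{document}
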